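# Metric Projections over Hyperbolicity Cones: Orders of Differentiability That Depend Only on the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Sun and Toh proved that the metric projectors over several matrix norm cones are calmly B-differentiable and strongly semismooth. These cones are hyperbolicity cones, and we study what remains of the two properties in that whole class. For a hyperbolicity cone of degree $n\ge2$, in any dimension, the projector has a first order expansion at every point with remainder $O(\|d\|^{1+2^{1-n}})$. The exponent $2^{1-n}$ cannot be replaced by any number above $1/(2^{n-1}-1)$. The result follows from a pointwise exponent $2^{-k-1}$, where $k$ is a degeneracy index, and this exponent is best possible for every $k$. In contrast, the order of semismoothness can be arbitrarily small already in degree three. For locally strongly monotone equations of the kind arising in proximal augmented Lagrangian methods, we obtain two local Newton methods valid for all hyperbolicity cones. One has order $1+2^{-n}$. The other converges quadratically under strict complementarity.

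**Key Words:** hyperbolicity cones, matrix cones, metric projectors, B-differentiability, Newton methods

**AMS subject classifications:** 49J52, 65K05, 90C25, 90C31

## 1 Introduction

Let $\mathcal E$ be a finite dimensional Euclidean space. A real form $p$ of degree $n$ on $\mathcal E$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and, for every $x$, the roots $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ of $\lambda\mapsto p(x-\lambda e)$ are real. These roots are the *eigenvalues* of $x$. The set
$$K:=\{x\in\mathcal E\mid \lambda_{\min}(x)\ge0\}$$
is a closed convex cone [12], called a *hyperbolicity cone of degree $n$*. Three families of examples motivate this paper.

**Matrix norm cones.** The epigraphs of the Frobenius, $l_1$, $l_\infty$, spectral and nuclear norms, from which Ding, Sun and Toh [11] built matrix cone programming, are hyperbolicity cones. For the spectral norm this is [11, Proposition 4.1]. For the nuclear norm one takes the product of $t\pm\sigma_1(X)\pm\sigma_2(X)\pm\cdots$ over all signs.

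**Structured matrix cones.** Intersections and linear sections of hyperbolicity cones are again hyperbolicity cones [16]. The class therefore contains matrix cones with Hankel, sparsity or sign constraints built in, and all spectrahedral cones.

**Cones with no semidefinite description.** The recent preprints [17, 18] construct hyperbolicity cones that are not spectrahedral, and even ones with no semidefinite lift. We use no such description.

The subproblems of proximal augmented Lagrangian methods for conic programs lead to equations of the form
$$\Theta(y):=G(y)+\mathcal A^*\Pi_K(\mathcal Ay+b)=0,\tag{1}$$
or the same with $I-\Pi_K$ in place of the metric projector $\Pi_K$. The speed of Newton's method for (1) is governed by the following two properties. Let $F$ be locally Lipschitz and directionally differentiable at $z$, and let $0<\beta\le1$. We call $F$ *B-differentiable of order $\beta$* at $z$ if
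$$F(z+d)-F(z)-F'(z;d)=O(\|d\|^{1+\beta}),$$
and *semismooth of order $\beta$* at $z$ if, uniformly over Clarke's generalized Jacobian,
$$F(z+d)-F(z)-Vd=O(\|d\|^{1+\beta}),\qquad V\in\partial F(z+d).$$
For $\beta=1$ these are calm B-differentiability and strong semismoothness.

Strong semismoothness was proved for the semidefinite cone in [23], and both properties were proved for the norm cones in [11]. Those proofs start from a closed formula for the projector. For a general semialgebraic convex set, Bolte, Daniilidis and Lewis [3] give semismoothness of some unspecified positive order. Chen, Ma and Sun [7] showed that the order can be arbitrarily small for slices of semidefinite cones of growing size, and asked for a lower bound in terms of the size. For hyperbolicity cones the degree plays the role of the size, but it no longer bounds the dimension. We know of no published order of differentiability that depends on the degree alone.

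We prove the following.

- If $K$ has degree $n\ge2$, then $\Pi_K$ is B-differentiable of order $2^{1-n}$ everywhere. The same holds for the dual cone and for every nonempty affine slice of $K$. No order above $1/(2^{n-1}-1)$ holds for all such cones (Theorems 4.2 and 4.3).
- At a point of degeneracy index $k$, defined in Section 3, the order is at least $2^{-k-1}$. This is best possible for each $k$. Strictly complementary points have $k=0$ (Theorems 4.1 and 4.3).
- No positive order of semismoothness holds for all cones of degree three, even at strictly complementary points (Theorem 4.4).
- If $G$ is twice continuously differentiable and $G'$ is positive definite at a solution of (1), then a Newton method with an averaged Jacobian has local order $1+2^{-n}$. A barrier-based Newton method converges locally quadratically if the solution is also strictly complementary (Theorem 5.1).

The main difficulty is uniformity in the direction $d$. Matrix representations of $p$ exist along individual curves, but the representations along different curves are unrelated. We obtain uniform estimates from a maximum principle for complex eigenvalues and from an induction on the degree.

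Section 2 treats eigenvalues along lines and parabolas. Section 3 compares the rescaled cone with its critical cone. Section 4 contains the results on projectors and Section 5 the Newton methods. Section 6 concludes.

We use the following notation.

- $|x|:=\max_i|\lambda_i(x)|$. The *rank* and *multiplicity* of $x$ are its numbers of nonzero and zero eigenvalues.
- For $x\in K$, $\operatorname{gap}(x)$ is the minimum of $1$ and the positive eigenvalues of $x$.
- $K^*$ is the dual cone, and $\operatorname{lin}K=\{x\mid |x|=0\}$ is the lineality space.
- $c$ and $C$ are positive constants that may change from line to line. They may depend on the cone and the base point, but not on the direction or the step length.

## 2 Preliminaries

We use these standard facts [12, 21]. The function $\lambda_{\min}$ is concave. Each $\lambda_i$ is nondecreasing in the order defined by $K$, so $|\lambda_i(x+y)-\lambda_i(x)|\le|y|$. The form $p$ is hyperbolic, with the same cone, with respect to every $\eta\in\operatorname{int}K$. In particular $p(a+i\eta)\ne0$ for all $a\in\mathcal E$.

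We also use Vesentini's theorem, that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic, and the usual maximum principles [20].

**Proposition 2.1** (Hanselka [14]). *If $x(t)$ is a polynomial curve of degree at most $j$ in $\mathcal E$, there is a real symmetric matrix polynomial $M(t)$ of degree at most $j$ such that $p(x(t)-\lambda e)=p(e)\det(M(t)-\lambda I)$.*

This is [14, Theorem 1]. The degree bound holds because $\|M(t)\|=|x(t)|$ for real $t$, where matrices carry the operator norm. For $j=1$ it is the Helton–Vinnikov theorem [15]: for any $x,h$ there are symmetric matrices $X,H$ with
$$p(\alpha x+\beta h+\gamma e)=p(e)\det(\alpha X+\beta H+\gamma I)\qquad(\alpha,\beta,\gamma\in\mathbb C).$$
We call $(X,H)$ a *model* of $(x,h)$. Block indices $0$ and $1$ refer to the kernel and the range of $X$.

### 2.1 Eigenvalues along lines

Let $x\in K$ have rank $r$ and multiplicity $m\ge1$. The *localization* $p_x$ [1] is defined by $p(x+th)=t^mp_x(h)+O(t^{m+1})$. In a model, $p_x(h-\lambda e)$ is a positive multiple of $\det(H_{00}-\lambda I)$. Hence $p_x$ is hyperbolic of degree $m$ with respect to $e$. Its eigenvalues are bounded in modulus by $|h|$ and satisfy
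$$\lambda_i^x(h)=\lambda_i(H_{00})=\lim_{R\to\infty}\lambda_{r+i}(Rx+h).\tag{2}$$

**Lemma 2.1.** *(i) For $h\in\mathcal E$ and $R>0$,*
$$\lambda^x_{\min}(h)-\frac{8|h|^2}{R\operatorname{gap}(x)}\le\lambda_{\min}(Rx+h)\le\lambda^x_{\min}(h).$$
*Consequently, the hyperbolicity cone of $p_x$ is the tangent cone $T_K(x)=\operatorname{cl}(K+\mathbb Rx)$.*

*(ii) Let $u$ have maximal rank in a convex cone $\mathcal F\subseteq K$. If $f\in\operatorname{span}\mathcal F$, $\delta\ge0$ and $\lambda_{\min}(f)\ge-\delta$, then $f+\delta u/\operatorname{gap}(u)\in K$.*

*(iii) If $u$ and $u'$ both have maximal rank in $\mathcal F$, then $p_{u'}$ is a positive multiple of $p_u$.*

**Proof.** (i) The upper bound follows by compressing to $\ker X$. Put $g=R\operatorname{gap}(x)$ and $\mu=\lambda_{\min}(H_{00})$. For a unit vector $v$,
$$v^T(RX+H-\mu I)v\ge(g-2|h|)\|v_1\|^2-2|h|\,\|v_1\|.$$
This is at least $-2|h|^2/g$ when $|h|\le g/4$. Otherwise the left side is at least $-2|h|\ge-8|h|^2/g$.

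(ii) An upper bound on the rank is a polynomial condition, so it extends from $\mathcal F$ to its span. In a model $(U,F)$ of $(u,f)$, the Schur complement $sF_{00}-s^2F_{01}(U_{11}+sF_{11})^{-1}F_{10}$ therefore vanishes for small $s$. Hence $F_{00}=0$ and $F_{01}=0$, and the claim follows.

(iii) By (ii), $Cu-u'$ and $Cu'-u$ lie in $K$. Monotonicity and (2) show that the two localizations have the same eigenvalues. □

**Lemma 2.2.** *Let $a\in\mathcal E$, $\eta\in T_K(x)$, $\kappa>0$ and $R\in\mathbb C$. If $p(Rx+a+i\eta+i\kappa e)=0$, then*
$$\kappa|R|\le 8(|a|+|\eta|+\kappa)^2/\operatorname{gap}(x).$$

**Proof.** Put $g=\operatorname{gap}(x)$. First let $\eta=0$. Take a model $(X,A)$ of $(x,a)$ and put $W=A+i\kappa I$. Suppose that $\kappa|R|>2(|a|+\kappa)^2/g$. Then $\|(RX_{11}+W_{11})^{-1}\|\le2/(|R|g)$, so the Schur complement in $RX+W$ differs from $W_{00}$ by less than $\kappa$. Since $\|W_{00}^{-1}\|\le1/\kappa$, the matrix $RX+W$ is invertible. Thus for $\eta=0$ the bound holds with $2$ in place of $8$.

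In general, put $w(\zeta)=a+\zeta\eta+i\kappa e$ for $\operatorname{Im}\zeta\ge0$. The polynomial $R\mapsto p(Rx+w(\zeta))$ has degree $r$. Its leading coefficient $p_x(w(\zeta))$ is nonzero because $\operatorname{Im}w(\zeta)\in\operatorname{int}T_K(x)$. If $r=0$ there are no roots. Otherwise let $\varrho(\zeta)$ be the largest modulus of a root.

By Vesentini's theorem for the companion matrix, $\log(\varrho(\zeta)/|\zeta+i|^2)$ is subharmonic. It grows at most logarithmically. For real $\zeta$ the first case gives
$$\varrho(\zeta)/|\zeta+i|^2\le 2(|a|+|\eta|+\kappa)^2/(g\kappa).$$
The Phragmén–Lindelöf principle extends this to the upper half-plane. Take $\zeta=i$. □

### 2.2 Eigenvalues along parabolas

Keep $x$ fixed and write $T=T_K(x)$. We consider parabolas
$$\gamma(\zeta)=x+\zeta h+\zeta^2w,\qquad\|h\|\le1,\quad\|w\|\le L,\quad L\ge1 .$$
The constants below do not depend on $h$, $w$ or $L$.

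**Lemma 2.3.** *There are symmetric $m\times m$ matrices $A,B$, with $\lambda(A)=\lambda^x(h)$ and $\|B\|\le CL$, such that the following hold.*

*(i) For complex $|\zeta|\le2c/L$, the polynomial $\lambda\mapsto p(\gamma(\zeta)-\lambda e)$ has $m$ "small" roots, of modulus at most $\min\{C|\zeta|,\operatorname{gap}(x)/4\}$. Its other roots have modulus at least $3\operatorname{gap}(x)/4$.*

*(ii) For $0<t\le c/L$, $\;|\lambda_{\min}(\gamma(t))-\lambda_{\min}(tA+t^2B)|\le Ct^3L^2$.*

*(iii) Suppose that $h\in T$ and $j:=\dim\ker A\ge1$. Let $\widehat B$ be the compression of $B$ to $\ker A$. Then, for some $c_h>0$ and each fixed $\lambda$,*
$$p(\gamma(t)-t^2\lambda e)=c_h\,t^{m+j}\det(\widehat B-\lambda I)+O(t^{m+j+1}).$$

**Proof.** See the Appendix. □

For $h\in T$ we can therefore define
$$\Phi(h,w):=\lim_{t\downarrow0}t^{-2}\lambda_{\min}(x+th+t^2w).$$
This equals $\lambda_{\min}(\widehat B)$ if $h$ is on the boundary of $T$, and $+\infty$ otherwise. The function $\Phi$ is concave, and $\Phi(h,w+se)=\Phi(h,w)+s$.

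Write $\operatorname{gap}_x$ for the gap with respect to $p_x$. For $h$ on the boundary of $T$, Lemma 2.3(ii) and Lemma 2.1(i), applied to the determinant, give
$$t^{-2}\lambda_{\min}(\gamma(t))\ge\Phi(h,w)-CtL^2/\operatorname{gap}_x(h),\qquad0<t\le c/L.\tag{3}$$

We need a reverse inequality that is linear in $L$ and does not involve $\operatorname{gap}_x(h)$. Its proof passes from a complex zero-free region to a bound on the derivative of a real root, in the spirit of Bronshtein's theorem [6].

**Proposition 2.2.** *For $h\in T$ and $0<t\le c/L$,*
$$\Phi(h,w)\ge t^{-2}\lambda_{\min}(\gamma(t))-CLt.$$

**Proof.** Put $\varrho=2c/L$. On the half-disc $|\zeta|<\varrho$, $\operatorname{Im}\zeta>0$, let $U(\zeta)$ be the largest imaginary part of $\nu=\lambda/\zeta^2$ over the small roots $\lambda$. For $\zeta\ne0$, these numbers $\nu$ are the roots of a monic polynomial with holomorphic coefficients. If $N(\zeta)$ is its companion matrix, then $U$ is the logarithm of the spectral radius of $\exp(-iN)$. Thus $U$ is subharmonic. It tends to $0$ at each nonzero point of $(-\varrho,\varrho)$, where the roots are real.

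Suppose that $\kappa=\operatorname{Im}\nu>0$. By homogeneity,
$$p\big(-\zeta^{-2}x-\zeta^{-1}h-w+\nu e\big)=0.$$
Since $\operatorname{Im}(-\zeta^{-1})>0$, Lemma 2.2 applies with $R=-\zeta^{-2}$ and $\eta=\operatorname{Im}(-\zeta^{-1})h\in T$. Both $L$ and $|\nu|$ are at most $C/|\zeta|$, so $|a|+|\eta|+\kappa\le C/|\zeta|$. The factors $|\zeta|^{-2}$ cancel, and $U\le C_1$ for a constant $C_1$.

The extended maximum principle, which allows finitely many exceptional boundary points, now gives
$$U(\zeta)\le\frac{2C_1}{\pi}\arg\frac{\varrho+\zeta}{\varrho-\zeta}.$$
The continuous function $\nu(t)=t^{-2}\lambda_{\min}(\gamma(t))$ extends to a holomorphic root branch near all but finitely many $t\in(0,\varrho/2]$. At such $t$, the inequality $\operatorname{Im}\nu(t+is)\le U(t+is)$ yields
$$\nu'(t)\le\frac{4C_1\varrho}{\pi(\varrho^2-t^2)}\le CL .$$
Integration from $0$ to $t$ completes the proof. □

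## 3 Estimates near the critical cone

Fix $z\in\mathcal E$, and put
$$x=\Pi_K(z),\qquad\ell=x-z,\qquad T=T_K(x),\qquad\mathcal C=T\cap\ell^\perp .$$
We write $\ell(h)=\langle\ell,h\rangle$. Then $\ell\in T^*=K^*\cap x^\perp$, and $\mathcal C$ is the critical cone. The point $z$ is *strictly complementary* if $\ell$ lies in the relative interior of $T^*$, or equivalently if $\mathcal C=\operatorname{lin}T$.

**Definition 3.1.** *The degeneracy index $k$ of $z$ is $0$ if $z\in K$ or $z$ is strictly complementary. Otherwise it is the least multiplicity, with respect to $p_x$, of an element of $\mathcal C$.*

In this section we assume $\ell\ne0$, so that $m\ge1$ and $\ell(e)>0$. Choose $u\in\mathcal C$, $\|u\|\le1$, of maximal rank $\rho$ with respect to $p_x$. Then $\rho<m$. We have $k=0$ if $\rho=0$, and $k=m-\rho$ otherwise. Put $\theta=2^{-k}$.

The first estimate is modelled on Sturm's error bound for linear matrix inequalities [22].

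**Proposition 3.1.** *For all $h\in T$, $\;\operatorname{dist}(h,\mathcal C)\le C\|h\|^{1-\theta}\ell(h)^\theta$.*

**Proof.** Eigenvalues and ranks in this proof refer to $p_x$. If $\rho=0$, then $\ell$ is positive on the nonzero elements of $T\cap(\operatorname{lin}T)^\perp$, and compactness gives the result.

Let $\rho\ge1$ and $\delta(h)=\operatorname{dist}(h,\operatorname{span}\mathcal C)$. Lemma 2.1(ii), applied to the projection of $h$ onto $\operatorname{span}\mathcal C$, gives $\operatorname{dist}(h,\mathcal C)\le C\delta(h)$. By homogeneity it suffices to prove $\delta(h)\le C\ell(h)^\theta$ for $h\in T$ with $\|h\|\le1$.

Suppose this fails. The curve selection lemma [2] gives an analytic semialgebraic curve $h(s)=\sum_jg_js^j\in T$, $s\ge0$ small, on which $\delta$ and $\ell$ have finite orders $a$ and $N$ with $N>2^ka$. Then $g_0\in\mathcal C$, $g_a\notin\operatorname{span}\mathcal C$, and $\ell(g_j)=0$ for $j<N$. After adding $u$ to the curve, we may assume that $g_0$ has rank $\rho$. Put
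$$y(s)=\sum_{i=1}^Nh(is)+s^Ne.$$
Inverting a Vandermonde matrix expresses each $s^jg_j$, $j<N$, as a fixed linear combination of the $h(is)$, up to $O(s^N)$. Hence, for small $s$,
$$y(s)\pm cs^jg_j\in T\qquad(j<N).\tag{4}$$
Let $b_1\le\dots\le b_m$ be the orders in $s$ of the eigenvalues of $y(s)$. Exactly $\rho$ of them are zero. Also $b_m=N$, because $s^N\le\lambda^x_{\min}(y(s))\le\ell(y(s))/\ell(e)$.

*Claim: if $0\le b<b_{i+1}/2$, then every $g\in\operatorname{span}\{g_j\mid j\le b\}$ has rank at most $i$.*

By (4), $y(s)\pm cs^bg\in T$, with $c$ depending on $g$. In a model $(Y,G)$ of $(y(s),g)$ with $Y$ diagonal and ordered, this gives $|G_{jl}|\le Cs^{-b}(Y_{jj}Y_{ll})^{1/2}$. So the last $m-i$ rows of $G$ tend to zero as $s\downarrow0$. The eigenvalues of $G$ are those of $g$ and do not depend on $s$. This proves the claim.

If $b_{\rho+1}>2a$, then for small $\sigma\neq0$ the vector $g_0+\sigma g_a$ has rank at most $\rho$ and has $\rho$ positive eigenvalues. It therefore lies in $T\cap\ell^\perp=\mathcal C$, contradicting the choice of $a$. Thus $b_{\rho+1}\le2a$.

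Suppose that $b_{i+1}>2b_i$ for some $i>\rho$. Truncate the Taylor series of $y$ at degree $\lfloor b_i\rfloor$. The truncation lies in $\ell^\perp$ and has rank at most $i$ by the claim. It differs from $y(s)$ by $o(s^{b_i})$, so it has $i$ positive eigenvalues. It is therefore an element of $\mathcal C$ of rank $i>\rho$, which is impossible.

We conclude that $N=b_m\le2^{m-\rho}a=2^ka$, a contradiction. □

The next lemma bounds the size of nearly optimal solutions when an infimum need not be attained. The induction is a quantitative form of facial reduction [5].

**Lemma 3.1.** *Let $q$ be hyperbolic of degree $j\ge1$ with respect to $e$, with cone $Q$. Let $0\ne\ell\in Q^*$ and $\Lambda>0$. There is a constant $C$ with the following property.*

*Let $P$ be any form of degree $j$ on $\mathbb R\times\mathcal E$ that is hyperbolic with respect to $(0,e)$. Suppose that $P(0,\cdot)$ is a positive multiple of $q$ and that the $P$-eigenvalues of $(1,0)$ lie in $[-\Lambda,\Lambda]$. Let $W$ be the set of $w$ such that $(1,w)$ lies in the cone of $P$. Then for each $\varepsilon\in(0,1]$ there is $w\in W$ with*
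$$\ell(w)\le\inf_W\ell+\varepsilon,\qquad\|w\|\le C\varepsilon^{1-2^{j-1}}.$$
*If $Q\cap\ell^\perp=\operatorname{lin}Q$, one can take $\|w\|\le C$.*

**Proof.** We have $\Lambda e\in W$ and $W+\Lambda e\subseteq Q$, so the infimum is finite. Both $W$ and $\ell$ are invariant under translation by $\operatorname{lin}Q$. If $Q\cap\ell^\perp=\operatorname{lin}Q$, the points $w\in W\cap(\operatorname{lin}Q)^\perp$ with $\ell(w)\le\Lambda\ell(e)$ are bounded independently of $P$. This proves the last assertion, and also the case $j=1$.

Otherwise fix $v\in Q\cap\ell^\perp$ of positive rank. The localization $q_v$ has degree between $1$ and $j-1$, and $\ell$ is nonnegative on its cone $\operatorname{cl}(Q+\mathbb Rv)$. The localization $P_{(0,v)}$ satisfies the hypotheses for $q_v$, with the same $\Lambda$, and its set $W'$ contains $W$. By induction there is $w'\in W'$ with $\ell(w')\le\inf_W\ell+\varepsilon$ and $\|w'\|\le C\varepsilon^{1-2^{j-2}}$.

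The gap of $(0,v)$ is determined by $q$. Lemma 2.1(i) therefore gives
$$w:=w'+Rv+\varepsilon e\in W\quad\text{for}\quad R=C(1+\|w'\|)^2/\varepsilon=O(\varepsilon^{1-2^{j-1}}).$$
Since $\ell(w)=\ell(w')+\varepsilon\ell(e)$, rescaling $\varepsilon$ completes the proof. □

Put $K_t=(K-x)/t\subseteq T$ and
$$\psi(h)=\inf\{\ell(w)\mid\Phi(h,w)\ge0\},\qquad h\in\mathcal C.$$
The function $\psi$ is convex and positively homogeneous of degree two. If $\Phi(h,w)\ge0$, then $x+th+t^2w+o(t^2)\in K$, and applying $\ell$ gives $\ell(w)\ge0$. Together with Lemma 2.1(i), this shows that $0\le\psi(h)\le C\|h\|^2$.

**Proposition 3.2.** *Let $h\in\mathcal C$, $\|h\|\le1$ and $0<t\le c$. Put $\varepsilon=t^\theta$.*

*(i) If $h'\in K_t$ and $\|h'-h\|\le c$, then $\psi(h)\le\ell(h')/t+C(t+\|h'-h\|)$.*

*(ii) There is $h'\in K_t$ with $\|h'-h\|\le C\varepsilon$ and $\ell(h')/t\le\psi(h)+C\varepsilon$.*

**Proof.** (i) Take $w=(h'-h)/t$ and $L=1+\|w\|$. Then $\gamma(t)=x+th'\in K$, and Proposition 2.2 gives $\Phi(h,w+CLte)\ge0$. Since $\ell(w)=\ell(h')/t$, the assertion follows.

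(ii) Put $h_\varepsilon=(1-\varepsilon)h+\varepsilon u$ and $j=m-\rho$. The vector $h_\varepsilon$ has rank $\rho$ with respect to $p_x$, and $\psi(h_\varepsilon)\le\psi(h)+C\varepsilon$. Moreover, $\operatorname{gap}_x(h_\varepsilon)\ge c\varepsilon$ if $\rho\ge1$, and $\operatorname{gap}_x(h_\varepsilon)=1$ if $\rho=0$.

Let $\pi(w)$ be the coefficient of $t^{m+j}$ in $p(x+th_\varepsilon+t^2w)$. Expand $p(x+y)=\sum_{i\ge m}p_i(y)$ into homogeneous parts. The term $t^ip_i(h_\varepsilon+tw)$ contributes to $\pi$ a form of degree $m+j-i$. Hence $\pi$ has degree $j$ and leading form $(p_x)_{h_\varepsilon}$. By Lemma 2.1(iii), this is a positive multiple of the fixed form $q=(p_x)_u$.

Put $P(s,w)=s^j\pi(w/s)$. By Lemma 2.3(iii), $P$ is hyperbolic with respect to $(0,e)$, and the smallest $P$-eigenvalue of $(1,w)$ is $\Phi(h_\varepsilon,w)$. Taking $L=1$ in that lemma bounds the eigenvalues of $(1,0)$ independently of $h$ and $\varepsilon$. Finally, $\ell$ is nonnegative on the cone $\operatorname{cl}(T+\mathbb Ru)$ of $q$.

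Lemma 3.1 now supplies $w$ with $\Phi(h_\varepsilon,w)\ge0$ and $\ell(w)\le\psi(h)+C\varepsilon$. The number $L=1+\|w\|$ is at most $C\varepsilon^{1-2^{k-1}}$ if $k\ge1$, and at most $C$ if $k=0$. Since $t=\varepsilon^{2^k}$, in both cases
$$tL\le tL^2/\operatorname{gap}_x(h_\varepsilon)\le C\varepsilon.$$
By (3), the vector $h'=h_\varepsilon+t(w+C\varepsilon e)$ lies in $K_t$. It has the required properties. □

Letting $t\downarrow0$ in both parts shows that $\psi$ is locally Lipschitz on $\mathcal C$ and that
$$\psi(h)=\liminf_{t\downarrow0,\ K_t\ni h'\to h}\ell(h')/t.\tag{5}$$

If $\ell=0$, we set $\psi=0$. Then $\mathcal C=T$, and both propositions still hold, with $h'=h+Cte$ in Proposition 3.2(ii).

## 4 Projections over hyperbolicity cones

We keep the notation of Section 3. The form of the derivative in the next theorem is the one found by Bonnans, Cominetti and Shapiro [4] for second order regular sets. Our concern is the remainder.

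**Theorem 4.1.** *Let $K$ be a hyperbolicity cone and let $z$ have degeneracy index $k$. Then $\Pi_K$ is B-differentiable of order $2^{-k-1}$ at $z$, and*
$$\Pi_K'(z;d)=\operatorname*{argmin}_{h\in\mathcal C}\ \tfrac12\|h-d\|^2+\psi(h).$$
*In particular, the order is at least $1/2$ at every strictly complementary point.*

**Proof.** Let $\|d\|\le1$. Denote the displayed objective by $\varphi_0$ and its minimizer by $h_0$. Strong convexity and comparison with $h=0$ give $\|h_0\|\le1$. The difference quotient $h_t=(\Pi_K(z+td)-x)/t$ minimizes
$$\varphi_t(h)=\tfrac12\|h-d\|^2+\ell(h)/t\quad\text{over }K_t.$$
We have $\|h_t\|\le1$ and $\ell(h_t)\le t/2$. By Proposition 3.1, $\hat h=\Pi_{\mathcal C}(h_t)$ is within $C\varepsilon$ of $h_t$, where $\varepsilon=t^\theta$.

Apply Proposition 3.2(i) to $\hat h$ and $h_t$, and Proposition 3.2(ii) to $h_0$. This gives
$$\varphi_0(\hat h)-C\varepsilon\le\varphi_t(h_t)\le\varphi_0(h_0)+C\varepsilon.\tag{6}$$
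By strong convexity, $\|\hat h-h_0\|^2\le C\varepsilon$. Hence $\|h_t-h_0\|\le Ct^{\theta/2}$, uniformly in $d$. □

By rescaling $t$, these estimates hold for $d$ in any bounded set.

**Theorem 4.2.** *Let $K$ be a hyperbolicity cone of degree $n\ge2$. The projectors over $K$, over $K^*$, and over every nonempty intersection of $K$ with an affine subspace are B-differentiable of order $2^{1-n}$ at every point.*

**Proof.** *The cone $K$.* If $k\ge1$, then $k=n-r-\rho$ with $\rho\ge1$. So $k\le n-2$, and Theorem 4.1 applies, unless $r=0$ and $\rho=1$.

In that case $K_t=T=K$, $\psi=0$ and $\theta=2^{1-n}$. After splitting off $\operatorname{lin}K$ orthogonally, we may assume that it is $\{0\}$. On $\operatorname{span}\mathcal C$ the rank is at most one, so the linear function $\sum_i\lambda_i$ is injective there. Thus $\mathcal C=\mathbb R_+u$ with $\|u\|=1$, and $h_0=\max\{\langle d,u\rangle,0\}u$.

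Let $\|d\|\le 1$. The vector $h=h_t=\Pi_K(d-\ell/t)$ satisfies
$$\langle d-h,u\rangle\le0,\qquad\langle d-h,h\rangle=\ell(h)/t.\tag{7}$$
If $h=0$, then $h_0=0$. Otherwise (7) gives $\ell(h)\le t\|h\|$, so $\operatorname{dist}(h,\mathcal C)\le Ct^\theta\|h\|$. Write $h=\alpha u+f$ with $f\perp u$. For small $t$ we have $\alpha\ge\|h\|/2$ and $\|f\|\le Ct^\theta\|h\|$. By (7),
$$0\le\alpha(\alpha-\langle d,u\rangle)=\langle d,f\rangle-\|f\|^2-\ell(h)/t\le\|f\|.$$
Hence $\|h_t-h_0\|\le Ct^\theta$, as required.

*The dual cone.* Use Moreau's identity $\Pi_{K^*}(z)=z+\Pi_K(-z)$.

*A slice $S$.* A relative interior point of $S$ is interior to $K\cap\operatorname{span}S$ in $\operatorname{span}S$. Apply [16, Corollary 3.4] to the smallest face containing this point. It shows that $K\cap\operatorname{span}S$ is a hyperbolicity cone of degree at most $n$ in $\operatorname{span}S$, or is that whole space. Projectors over spaces and half-spaces are piecewise linear. We may thus assume $\operatorname{span}S=\mathcal E$.

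Then either $S=K$, or $S=\{y\in K\mid\langle a,y\rangle=1\}$ meets $\operatorname{int}K$. In the second case $\Pi_S(z)=\Pi_K(z+\sigma(z)a)$, where the multiplier $\sigma(z)$ solves
$$\Gamma(z,\sigma):=\langle a,\Pi_K(z+\sigma a)\rangle=1.$$
Wherever $\Pi_K$ is differentiable, its derivative $V$ is symmetric, positive semidefinite, and fixes the projection $y$. Therefore $\langle a,Va\rangle\ge\langle a,y\rangle^2/\|y\|^2\ge c$ near the point in question. So $\Gamma$ locally increases in $\sigma$ at rate at least $c$, and its directional derivative $\Gamma'$ does so globally.

It follows that $\Delta=\sigma(z+d)-\sigma(z)$ is $O(\|d\|)$ and that $\Gamma'(d,\Delta)=O(\|d\|^{1+\beta})$, where $\beta=2^{1-n}$. Hence $\Delta=s(d)+O(\|d\|^{1+\beta})$, where $s(d)$ is the positively homogeneous solution of $\Gamma'(d,s)=0$. Substituting this into the expansion of $\Pi_K$ completes the proof. □

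The examples below use chains of quadratic inequalities, a device taken from [22] and [7].

**Theorem 4.3.** *(i) For each $n\ge2$ there are a hyperbolicity cone of degree $n$ and a point at which its projector is not B-differentiable of any order above $1/(2^{n-1}-1)$.*

*(ii) For each $k\ge0$ there are a hyperbolicity cone and a point of degeneracy index $k$ at which its projector is not B-differentiable of any order above $2^{-k-1}$.*

**Proof.** We write $\mathbf e$ with a subscript for coordinate vectors. Each system below is strictly feasible, and $p$ is the product of its determinants or quadratic forms.

(i) For $y=(y_0,\dots,y_n)$, form the symmetric $n\times n$ matrix with first row $(y_0,y_1,\dots,y_{n-1})$, diagonal $(y_0,y_2,\dots,y_n)$, and zeros elsewhere. Let $K$ be the set where it is positive semidefinite. At $z=-\mathbf e_n$ we have $x=0$ and $\mathcal C=\mathbb R_+\mathbf e_0$.

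Take $d=\mathbf e_0+\mathbf e_1$. The point with $y_0=1$, $y_1=\sigma$ and $y_{i+1}=ny_i^2$ for $i\ge1$ lies in $K$. For $\sigma=ct^{1/(2^{n-1}-1)}$ with $c$ small,
$$\varphi_t(y)\le\tfrac12-\sigma+C\sigma^2+C\sigma^{2^{n-1}}/t\le\tfrac12-\tfrac12\sigma .$$
Since $\varphi_t(h_t)\ge\frac12-(h_t)_1$, we get $(h_t)_1\ge\sigma/2$, whereas $(h_0)_1=0$.

(ii) In both cases below $x=\mathbf e_\xi$. For $h\in K_t$ with first coordinate $\xi$, we put $\tau=t/(1+t\xi)$. The constant $\kappa\in(0,1]$ will be small.

*Case $k=0$.* In the variables $(\xi,a,y,v,s)$, define $K$ by
$$\xi,v,s\ge0,\qquad\xi v\ge a^2,\qquad\xi s\ge(a+v)^2,\qquad\xi s\ge a^2+y^2.$$
Take $\ell=\mathbf e_v+\mathbf e_s$ and $z=x-\ell$. Then $T=\{v,s\ge0\}$, so $z$ is strictly complementary. By (5), $\psi=2a^2+y^2$.

For $d=\mathbf e_a+\kappa\sqrt t\,\mathbf e_y$, the vector $h_0$ has $a=1/5$ and $y=\kappa\sqrt t/3$. At $h_t$ we have $a\to1/5$ and $v\ge\tau a^2$, so $s/\tau\ge(a+v)^2\ge a^2+ct$. For small $\kappa$, replacing $y$ by $\kappa\sqrt t$ keeps $h_t$ feasible. By optimality, $h_t$ has $y=\kappa\sqrt t$. Hence $\|h_t-h_0\|\ge c\sqrt t$.

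*Case $k\ge1$.* Use the variables $(\xi,a,y,v,s_1,\dots,s_{k+1})$. With $E_{ij}$ the matrix units, put
$$H=\operatorname{diag}(s_1,\dots,s_{k+1})+\sum_{j=2}^ks_j(E_{j-1,k+1}+E_{k+1,j-1}),\qquad b=(0,\dots,0,a,a)^T.$$
Define $K$ by
$$\begin{bmatrix}\xi&b^T\\b&H\end{bmatrix}\succeq0,\qquad\begin{bmatrix}s_1&y\\y&v\end{bmatrix}\succeq0 ,$$
and take $\ell=\mathbf e_{s_{k+1}}$, $z=x-\ell$. The critical cone is given by $s_2=\dots=s_{k+1}=0$ and the second matrix inequality. So the index is $k$.

For $h\in K_t$ the first inequality reads $H\succeq\tau bb^T$. When the denominators are positive, this is
$$s_{k+1}\ge\tau a^2+\sum_{j=2}^k\frac{s_j^2}{s_{j-1}}+\frac{\tau^2a^4}{s_k-\tau a^2}.$$
Formula (5) gives $\psi=a^2$. For the upper bound, fix $s_1>0$, take $s_j=R_jt$ with $R_2\gg\dots\gg R_k\gg1$, and then use the continuity of $\psi$.

Let $\varepsilon=t^{2^{-k}}$ and $d=\mathbf e_a-\mathbf e_{s_1}+\mathbf e_v+\kappa\sqrt\varepsilon\,\mathbf e_y$. Then $h_0$ has $a=1/3$, $v\to1$ and $y=(1/3+o(1))\kappa\sqrt\varepsilon$. Also $\varphi_0(h_0)\le5/6+\varepsilon/2$.

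At $h_t$, put $D=(s_{k+1}-\tau a^2)/t\ge0$. Since $\varphi_t(h_t)\ge5/6+D-Ct$, inequality (6) gives $D\le C\varepsilon$. The $2\times2$ minors of $H-\tau bb^T$ give
$$s_k\,tD\ge\tau^2a^4,\qquad s_{j-1}\,tD\ge s_j^2\quad(2\le j\le k).$$
Hence $s_1\ge ct/\varepsilon^{2^k-1}=c\varepsilon$, with $c$ independent of $\kappa$. For small $\kappa$, replacing $y$ by $\kappa\sqrt\varepsilon$ keeps $h_t$ feasible, so $h_t$ has $y=\kappa\sqrt\varepsilon$. Therefore $\|h_t-h_0\|\ge c\sqrt\varepsilon$. □

A cone of degree at most two is linearly isomorphic to the product of a subspace and a second order cone. Its projector is strongly semismooth by [8] and [7, Lemma 2.2]. In degree three the projector is still B-differentiable of order $1/4$, but no order of semismoothness survives.

**Theorem 4.4.** *For each $N\ge1$ there are a hyperbolicity cone of degree three and a strictly complementary point at which its projector is not semismooth of any order above $2^{-N}$.*

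**Proof.** For $b=(b_0,\dots,b_{N+1})$ put $f_i(b)=b_i^2-b_0b_{i+1}$, $i=1,\dots,N$. Give the symmetric matrices of order $N+2$ the Frobenius norm. Choose $\kappa>0$ so small that $\kappa f(b)=F(bb^T)$ for a linear map $F$ of norm at most one. The quadratic map $g(b)=(I-F^*F)^{1/2}(bb^T)$ satisfies
$$\|g(b)\|^2=\|b\|^4-\kappa^2\|f(b)\|^2 .$$
With $y$ a symmetric matrix, consider the cubic
$$\tilde p(\xi,v,y,b)=\xi(v^2-\|y\|^2)-2v\|b\|^2+2\langle y,g(b)\rangle.$$
Put $\alpha_\pm=\|b\|^2\pm\langle y,g(b)\rangle/\|y\|\ge0$, reading the quotient as $0$ if $y=0$. The eigenvalues of $\tilde p$ in the direction $(1,1,0,0)$ are those of
$$\begin{bmatrix}\xi&\sqrt{\alpha_+}&\sqrt{\alpha_-}\\ \sqrt{\alpha_+}&v+\|y\|&0\\ \sqrt{\alpha_-}&0&v-\|y\|\end{bmatrix}.\tag{8}$$
So $\tilde p$ is hyperbolic, with open cone $\{v>\|y\|,\ \tilde p>0\}$. The subspace $v=b_{N+1}$ meets this open cone. Let $p$ be the restriction of $\tilde p$ to that subspace, and let $K$ be its cone.

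On $K$ we have
$$\xi v\ge\|b\|^2+\kappa\|f(b)\|.\tag{9}$$
To see this at an interior point, put $s=\|y\|/v$ and $D_\pm=\|b\|^2\pm\kappa\|f(b)\|$. Then
$$(1-s^2)\xi v\ge2\|b\|^2-2s\|g(b)\|=(1-s^2)D_++\big(\sqrt{D_-}-s\sqrt{D_+}\big)^2.$$

Take $x=\mathbf e_\xi$, $\ell=\mathbf e_{b_{N+1}}$ and $z=x-\ell$. Here $T=\{v\ge\|y\|\}$, so $z$ is strictly complementary.

Let $M=2^N$. For small $\sigma>0$, define $x_\sigma$ by $\xi=1$, $y=g(b)$ and
$$b_0=\frac{\sigma^M}{1+\sum_{i=1}^{N+1}\sigma^{2^i}},\qquad b_i=b_0\sigma^{2^{i-1}}\quad(1\le i\le N+1).$$
Then $f(b)=0$ and $v=\|b\|^2=\|y\|$. By (8), $x_\sigma\in K$, and equality holds in (9).

Let $\ell_\sigma$ be the gradient of $\xi v-\|b\|^2$ at $x_\sigma$. By (9), for $\|\omega\|\le\kappa$ the function $\xi v-\|b\|^2+\langle\omega,f(b)\rangle$ attains its minimum over $K$ at $x_\sigma$. Thus $\ell_\sigma+\sum_i\omega_i\nabla f_i$ lies in $T_K(x_\sigma)^*$. The point $z_\sigma=x_\sigma-\ell_\sigma$ therefore projects to $x_\sigma$, and its critical cone is orthogonal to $\ell_\sigma$ and to every $\nabla f_i$. Also $\|z_\sigma-z\|=O(\sigma^M)$.

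Consider the residual
$$R=x_\sigma-x-\Pi_K'(z_\sigma;z_\sigma-z).$$
Since $f'(b)b=2f(b)=0$, it satisfies $\langle\nabla f_i,R\rangle=0$ for all $i$, and $\langle\ell_\sigma,R\rangle=-v$. The Jacobian $f'(b)$ has full rank because $b_0\ne0$. So the $b$-part of $R$ is tangent to the surface $f=0$, on which $b_{N+1}=b_1^Mb_0^{1-M}$. Its last coordinate is therefore at most $C\sigma^{M-1}\|R\|$ in modulus. Since $\ell_\sigma=\mathbf e_{b_{N+1}}+O(\sigma^M)$, we obtain
$$c\sigma^{2M}\le v=|\langle\ell_\sigma,R\rangle|\le C\sigma^{M-1}\|R\|.$$
Hence $\|R\|\ge c\sigma^{M+1}$. Finally, $\Pi_K'(z_\sigma;z_\sigma-z)=V(z_\sigma-z)$ for some $V\in\partial\Pi_K(z_\sigma)$ [19, Lemma 2.2]. So the order of semismoothness is at most $1/M$. □

## 5 Newton methods

By Theorem 4.4, the usual analysis of the semismooth Newton method gives no superlinear order that depends only on the degree. We now obtain such orders with two other choices of Jacobian.

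Let $\bar y$ solve (1). Assume that $G$ is twice continuously differentiable near $\bar y$ and that
$$\langle G'(\bar y)v,v\rangle>0\qquad(v\ne0).\tag{10}$$
A proximal term ensures (10) in convex problems. For an iterate $y\ne\bar y$, put $z=\mathcal Ay+b$ and $\mu=\|\Theta(y)\|$.

**Averaged step.** Fix a smooth, compactly supported probability density $\chi$ on $\mathcal E$. With $\varrho=\mu^{1+2^{-n}}$, put
$$V=\int\Pi_K'(z+\varrho v)\chi(v)\,dv,\qquad y^+=y-\big(G'(y)+\mathcal A^*V\mathcal A\big)^{-1}\Theta(y).$$

**Barrier step.** Let $X(\mu,z)$ minimize $\frac12\|x-z\|^2-\mu^2\log p(x)$ over $\operatorname{int}K$. Put $V=\partial_zX=(I-\mu^2\nabla^2\log p(X))^{-1}$, and let $y^+$ solve
$$G(y)+G'(y)(y^+-y)+\mathcal A^*V(\mathcal Ay^++b)=0.$$

Smoothing by convolution is classical. Barrier smoothing of projectors was studied by Chua and Li [10], and Chua and Hien [9] obtained superlinear convergence over definable sets. The rescaling used below is the one behind the analyticity of the semidefinite central path under strict complementarity [13].

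**Theorem 5.1.** *Let $K$ be a hyperbolicity cone of degree $n\ge2$, and let $G$ satisfy the assumptions above. For $y$ near $\bar y$, both steps are well defined.*

*(i) The averaged step satisfies $\|y^+-\bar y\|\le C\|y-\bar y\|^{1+2^{-n}}$.*

*(ii) If $\bar z=\mathcal A\bar y+b$ is strictly complementary, the barrier step satisfies $\|y^+-\bar y\|\le C\|y-\bar y\|^2$.*

**Proof.** Put $t=\|y-\bar y\|$ and $\bar x=\Pi_K(\bar z)$. In both steps $0\preceq V\preceq I$, so $J=G'(y)+\mathcal A^*V\mathcal A$ has a uniformly bounded inverse. Near $\bar y$ the map $\Theta$ is Lipschitz and strongly monotone, so $ct\le\mu\le Ct$.

(i) Put $\beta=2^{1-n}$, $d=z-\bar z$ and $D=\Pi_K'(\bar z;\cdot)$. Moving the derivative onto $\chi$ and using Theorem 4.2, we get
$$V=\int D'(d+\varrho v)\chi(v)\,dv+O(t^{1+\beta}/\varrho).$$
The map $D$ is Lipschitz and positively homogeneous. Euler's identity gives $D'(d+\varrho v)d=D(d)+O(\varrho)$ almost everywhere. Therefore
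$$Vd-\Pi_K(z)+\bar x=O(\varrho+t^{2+\beta}/\varrho)=O(t^{1+\beta/2}).$$
Since $J(y^+-\bar y)=\mathcal A^*(Vd-\Pi_K(z)+\bar x)+O(t^2)$, assertion (i) follows.

(ii) Here $J(y^+-\bar y)=\mathcal A^*(\bar x-V\bar z)+O(t^2)$. Write $z=\bar z+\mu d$ with $\|d\|\le C$, and put $Y(\mu,d)=X(\mu,\bar z+\mu d)$. The map $X$ is positively homogeneous of degree one, so
$$V\bar z=Y-\mu\,\partial_\mu Y.$$
It suffices to show that $Y$ extends analytically to $\mu=0$ near each $d$, with $Y(0,d)=\bar x$. Compactness then gives $V\bar z-\bar x=O(\mu^2)$. If $\bar x\in\operatorname{int}K$, the implicit function theorem gives this extension directly.

Otherwise use the notation of Section 3 at $\bar z$, and let $\mathcal L=\operatorname{lin}T$. Substitute $x=\bar x+\mu h+\mu^2w$ with $h\in\mathcal L$ and $w\in\mathcal L^\perp$. By Lemma 2.3(iii), $p(x)=\mu^{2m}P(\mu,h,w)$ for a polynomial $P$. Up to an additive constant, the objective divided by $\mu^2$ is
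$$F_\mu(h,w)=\tfrac12\|h+\mu w-d\|^2+\ell(w)-\log P(\mu,h,w).$$

Consider $F_0$ on the nonempty open convex set $\Omega=\{(h,w)\mid\Phi(h,w)>0\}$. By Lemma 2.3(ii), a compact subset of $\Omega$ corresponds to interior points of $K$ for all small $\mu>0$. Thus $-\log P(0,\cdot,\cdot)$ is convex on $\Omega$, as a limit of convex functions, and $w\in T$ throughout $\Omega$. Strict complementarity then gives $\ell(w)\ge c\|w\|$. Since $P(0,\cdot,\cdot)$ vanishes on $\partial\Omega$, the function $F_0$ attains its minimum in $\Omega$.

The Hessian of $F_0$ is positive definite. Indeed, a null direction must have the form $(0,w')$. The polynomial $s\mapsto P(0,h,w+sw')$ has only real roots, being a nonzero limit of such polynomials. The second derivative of its negative logarithm at $0$ is the sum of the inverse squares of its roots, so for a null direction it must be constant. The whole line then stays in $\Omega$, which forces $w'\in\mathcal L\cap\mathcal L^\perp=\{0\}$.

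The implicit function theorem gives critical points of $F_\mu$ that are analytic in $(\mu,d)$. For small $\mu>0$ they correspond to interior points of $K$, and hence to the unique minimizer $Y(\mu,d)$. This is the required extension. □

The same proof applies when $\Pi_K$ and $V$ are replaced by $I-\Pi_K$ and $I-V$. Part (ii) needs no constraint nondegeneracy. In particular, it applies at the points constructed in Theorem 4.4.

## 6 Conclusions

The two differential properties established in [11] behave differently on general hyperbolicity cones. The order of B-differentiability is controlled by the degree, while the order of semismoothness is not. Under (10), the first property is enough for a Newton method whose order depends only on the degree, and a barrier step recovers quadratic convergence at strictly complementary solutions.

Some questions remain open. The pointwise exponent $2^{-k-1}$ is exact, but we have only located the worst exponent in degree $n$ between $1/2^{n-1}$ and $1/(2^{n-1}-1)$. The multiplicative constants in our estimates depend on the cone and the point. Finally, the averaged step requires an integral, so it would be useful to know the order of the barrier step without strict complementarity.

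## 7 Appendix

**Proof of Lemma 2.3.** Proposition 2.1 represents $\gamma$ by $M(\zeta)=M_0+\zeta M_1+\zeta^2M_2$. Letting real $\zeta\to\infty$ gives $\|M_2\|=|w|\le CL$. Evaluating at $\zeta=\pm L^{-1/2}$ gives $\|M_1\|\le C\sqrt L$. Thus, for $c$ small and $|\zeta|\le2c/L$, the matrix $D=M(\zeta)-M_0$ satisfies
$$\|D\|\le C|\zeta|\sqrt L\le\operatorname{gap}(x)/4.$$
Since $M_0$ is symmetric, every eigenvalue of $M(\zeta)$ lies within $\|D\|$ of an eigenvalue of $M_0$. By continuity, exactly $m$ of them lie near $0$.

Use blocks adapted to the kernel and range of $M_0$, and write $\Lambda=(M_0)_{11}$. Put
$$A=(M_1)_{00},\qquad B=(M_2)_{00}-(M_1)_{01}\Lambda^{-1}(M_1)_{10},$$
where the last term is absent if $r=0$. Then $\|B\|\le CL$. For $|\lambda|\le\|D\|$, the $(1,1)$ block of $M(\zeta)-\lambda I$ has inverse $\Lambda^{-1}+O(\|D\|)$. Its Schur complement is therefore
$$\zeta A+\zeta^2B-\lambda I+O(|\zeta|^3L^{3/2}).\tag{11}$$

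For fixed $h$, $w$ and $\lambda'$, the Schur complement at $\zeta=t$, $\lambda=t\lambda'$ is $t(A-\lambda'I)+O(t^2)$. Taking determinants shows that $p_x(h-\lambda'e)$ is a positive multiple of $\det(A-\lambda'I)$. Hence $\lambda(A)=\lambda^x(h)$ and $\|A\|\le C$.

At a small root the matrix (11) is singular, so $|\lambda|\le C|\zeta|$. This proves (i).

For $\zeta=t>0$ and $\lambda=\lambda_{\min}(\gamma(t))$, the matrix (11) is symmetric, positive semidefinite and singular. This proves (ii).

At $\lambda=t^2\lambda'$ the Schur complement is $t\big(A+t(B-\lambda'I)+O(t^2)\big)$. Since $A\succeq0$ has nullity $j$, its determinant is a positive multiple of $t^{m+j}\det(\widehat B-\lambda'I)$, up to $O(t^{m+j+1})$. This proves (iii). □
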